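# A SHORT PROOF OF THE ORACLE PROPERTY OF REGULARIZED RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The regularized rank regression (R³) estimator of Leng (2010) adds an adaptive LASSO penalty to a quadratic form centered at the Wilcoxon rank estimator. We give a short, self-contained proof of its selection consistency and asymptotic normality. The dimension is fixed, the design has a nonsingular limiting covariance and no dominant row, and the errors are independent of the design and i.i.d. with a square integrable density. The penalty levels are of smaller order than $n^{-1/2}$ on the nonzero coefficients and of larger order on the others. The limit law of the rank estimator is proved rather than quoted. It follows from one second moment calculation and the subgradient inequality at one point of a finite grid, without any uniform approximation or preliminary consistency argument. The covariates need not be centered, and the published covariance formula holds exactly when the relevant covariates have limiting mean zero.

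*Key words and phrases:* Adaptive lasso, oracle property, rank regression, subgradient, variable selection.

## 1. Introduction

Suppose that we observe

$$y_i=a^0+\mathbf x_i^T\boldsymbol\beta^0+\varepsilon_i,\qquad i=1,\ldots,n,$$

where $\mathbf x_i\in\mathbb R^p$ with $p$ fixed. The errors are i.i.d. with density $f$ and distribution function $F$, and are independent of the covariates. Write $\mathcal A=\{k:\beta_k^0\ne0\}$. An estimator with the oracle property (Fan and Li (2001)) finds $\mathcal A$ with probability tending to one, and estimates $\boldsymbol\beta^0_{\mathcal A}$ as precisely as if $\mathcal A$ had been given.

Leng (2010, Theorem 2) established this property for the R³ estimator, which combines the Wilcoxon rank estimator with the adaptive LASSO (Zou (2006)). Most of the difficulty lies in the limit law of the rank estimator, his Theorem 1. That law goes back to Jurečková (1971) and Jaeckel (1972); see also Heiler and Willers (1988). We prove both theorems.

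The original proofs are in an online supplement that we have not seen, so we compare our argument with the shortest complete route known to us. For the rank estimator, that route is the convexity method of Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993). It was carried over to U-statistic criteria by Honoré and Powell (1994), Bose (1998) and, recently, Brunel (2025). It has four steps:

1. Expand the criterion at a fixed point, and control the mean and variance of the remainder.
2. Replace the linear term by its projection, using a second variance calculation.
3. Make the expansion uniform on compact sets by the convexity lemma (Rockafellar (1970, Theorem 10.8)).
4. Pass from the criterion to its minimizer by an argmin lemma.

The penalized step is then commonly treated by a rate argument followed by selection and normality arguments (Wang and Leng (2007)), or by epi-convergence (Knight and Fu (2000), and Zou (2006)).

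We work with a subgradient instead of the criterion. A small correction to each pairwise sign makes it almost degenerate, so that one calculation replaces steps 1 and 2. Steps 3 and 4 are replaced by a single inner product. If the rank estimator were far from its linear approximation, then at a grid point near the segment joining them the criterion would be increasing toward its own minimizer. For the penalized step, we check that the fit restricted to $\mathcal A$ solves the full problem. The outside facts needed are textbook ones: Chebyshev's inequality, the theorems of Lévy and Slutsky, continuity of translation in $L^2$, and the optimality condition for a convex function.

The devices have earlier sources. The correction is the projection of Hoeffding (1948). Testing a variational inequality at auxiliary points is the idea of Minty (1962). Brown (1985) and Ritov (1987) used monotonicity of estimating functions to obtain uniform results, and a finite grid appears in Pollard's proof of the convexity lemma. The restricted fit is the witness construction of Wainwright (2009), applied to the adaptive LASSO by Zhang, Jeng and Liu (2008), among others. Our contribution is the shorter argument in Lemmas 1 and 2, which we have not seen used for this estimator.

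Section 2 defines the estimator and states the theorems, Section 3 proves them, and Section 4 concludes. The degenerate case $\int f^2=\infty$ is settled in the Appendix.

## 2. The Estimator and Its Asymptotic Properties

Put $y_{ij}=y_i-y_j$, and define $\mathbf x_{ij}$ and $\varepsilon_{ij}$ likewise. Let $\bar{\mathbf x}=n^{-1}\sum_i\mathbf x_i$ and $C_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. The rank estimator $\tilde{\boldsymbol\beta}$ is any measurable minimizer of

$$D(\boldsymbol\beta)=n^{-1}\sum_{i<j}|y_{ij}-\mathbf x_{ij}^T\boldsymbol\beta|. \tag{2.1}$$

The R³ estimator $\hat{\boldsymbol\beta}_\lambda$ minimizes

$$Q(\boldsymbol\beta)=(\boldsymbol\beta-\tilde{\boldsymbol\beta})^TC_n(\boldsymbol\beta-\tilde{\boldsymbol\beta})+\lambda\sum_{k=1}^p\lambda_k|\beta_k|. \tag{2.2}$$

The positive tuning parameters $\lambda$ and $\lambda_k$ may depend on the data, and $\lambda_k=\infty$ imposes $\beta_k=0$.

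The design may be random or fixed. We use three assumptions:

- (B1) $C_n\to_pC$ and $\bar{\mathbf x}\to_p\boldsymbol\mu$, and $\Gamma=C-\boldsymbol\mu\boldsymbol\mu^T$ is positive definite.
- (B2) $\max_i\|\mathbf x_i\|/\sqrt n\to_p0$.
- (B3) $\omega=\int f^2(t)\,dt<\infty$.

**Theorem 1.** *If* B1–B3 *hold, then* $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta^0)\to_dN\big(\mathbf 0,\Gamma^{-1}/(12\omega^2)\big)$.

Let $a_n=\max_{k\in\mathcal A}\lambda_k$ and $b_n=\min_{k\notin\mathcal A}\lambda_k$, with $\max\emptyset=0$ and $\min\emptyset=\infty$.

**Theorem 2.** *Suppose that* B1–B3 *hold,* $\sqrt n\lambda a_n\to_p0$ *and* $\sqrt n\lambda b_n\to_p\infty$. *Then*

1. $P(\{k:\hat\beta_{\lambda k}\ne0\}=\mathcal A)\to1$;
2. $\sqrt n(\hat{\boldsymbol\beta}_{\lambda\mathcal A}-\boldsymbol\beta^0_{\mathcal A})\to_dN\big(\mathbf 0,V/(12\omega^2)\big)$, *where* $V=C_{\mathcal{AA}}^{-1}(C\Gamma^{-1}C)_{\mathcal{AA}}C_{\mathcal{AA}}^{-1}$.

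*In particular,* $V=C_{\mathcal{AA}}^{-1}$ *when* $\boldsymbol\mu=\mathbf 0$.

For the weights $\lambda_k=|\tilde\beta_k|^{-1}$, Theorem 1 shows that the two rate conditions hold when $\sqrt n\lambda\to0$ and $n\lambda\to\infty$.

**Remark 1.** Leng (2010) takes i.i.d. covariates and assumes $C_n\to_pC$ (A1), B2 (A2), and that $\mathrm E_\varepsilon D$ has a unique minimizer (A3). These imply B1. By the law of large numbers, A1 forces $\mathrm E\|\mathbf x_1\|^2<\infty$, so $\boldsymbol\mu=\mathrm E\mathbf x_1$ and $\Gamma=\operatorname{Cov}(\mathbf x_1)$. If $\Gamma$ were singular, $D$ would almost surely be constant along a null vector of $\Gamma$, contradicting A3. Condition B3 is implicit in his variance formula. If it fails, both theorems remain true with $1/\omega^2$ read as zero; see the Appendix.

**Remark 2.** The published covariances, with $C^{-1}$ and $C_{\mathcal{AA}}^{-1}$, tacitly take the covariates to be centered. Some such convention is needed, since translating the covariates changes $C$ but not $\tilde{\boldsymbol\beta}$. Multiplying out gives

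$$C\Gamma^{-1}C=C+(1+\boldsymbol\mu^T\Gamma^{-1}\boldsymbol\mu)\boldsymbol\mu\boldsymbol\mu^T,$$

so $V=C_{\mathcal{AA}}^{-1}$ if and only if $\boldsymbol\mu_{\mathcal A}=\mathbf 0$. Thus Theorem 2 contains the published statement and gives the correction needed for uncentered covariates.

## 3. Proofs

It suffices to prove Theorem 1 for a fixed design. Indeed, every subsequence has a further subsequence along which B1 and B2 hold almost surely. Along it we may condition on the design, and then remove the conditioning by bounded convergence.

For large $n$ the matrix $\Gamma_n=C_n-\bar{\mathbf x}\bar{\mathbf x}^T$ is positive definite. The vectors $z_i=(n\Gamma_n)^{-1/2}(\mathbf x_i-\bar{\mathbf x})$ satisfy $\sum_iz_i=0$, $\sum_iz_iz_i^T=I$ and $\max_i\|z_i\|\to0$. Hence, with $z_{ij}=z_i-z_j$ and any numbers $c_i$,

$$\frac1n\sum_{i<j}z_{ij}(c_i-c_j)=\sum_iz_ic_i,\qquad \frac1n\sum_{i<j}z_{ij}z_{ij}^T=I,\qquad \frac1n\sum_{i<j}\|z_{ij}\|^2=p. \tag{3.1}$$

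In the coordinate $v=(n\Gamma_n)^{1/2}(\boldsymbol\beta-\boldsymbol\beta^0)$, the criterion (2.1) and one of its subgradients are

$$M(v)=\frac1n\sum_{i<j}|z_{ij}^Tv-\varepsilon_{ij}|,\qquad S(v)=\frac1n\sum_{i<j}z_{ij}\operatorname{sgn}(z_{ij}^Tv-\varepsilon_{ij}).$$

Since $\tilde v=(n\Gamma_n)^{1/2}(\tilde{\boldsymbol\beta}-\boldsymbol\beta^0)$ minimizes $M$,

$$S(v)^T(\tilde v-v)\le M(\tilde v)-M(v)\le0\qquad\text{for every }v. \tag{3.2}$$

Finally, the variables $U_i=2F(\varepsilon_i)-1$ are independent and uniform on $[-1,1]$. We put $W=(2\omega)^{-1}\sum_iz_iU_i$.

### 3.1. The subgradient at a fixed point

**Lemma 1.** *For each fixed* $v$, $\ \rho(v):=S(v)/(2\omega)-(v-W)\to_p0$.

**Proof.** Let $t_{ij}=z_{ij}^Tv$, so that $\max|t_{ij}|\to0$, and let $h_{ij}=\operatorname{sgn}(t_{ij}-\varepsilon_{ij})+U_i-U_j$. By (3.1),

$$2\omega\rho(v)=\frac1n\sum_{i<j}z_{ij}(h_{ij}-2\omega t_{ij}).$$

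Both the mean and the variance of this sum are controlled by the identities

$$\mathrm E(h_{ij}\mid\varepsilon_i)=2\{F(\varepsilon_i)-F(\varepsilon_i-t_{ij})\},\qquad \mathrm E(h_{ij}\mid\varepsilon_j)=2\{F(\varepsilon_j+t_{ij})-F(\varepsilon_j)\}. \tag{3.3}$$

For the mean, (3.3) gives $\mathrm Eh_{ij}=\psi(t_{ij})$, where

$$\psi(t)=2\int\{F(s+t)-F(s)\}f(s)\,ds=2\int_0^t\!\!\int f(s+r)f(s)\,ds\,dr.$$

The inner integral tends to $\omega$ as $r\to0$, by continuity of translation in $L^2$. So $\psi(t)=2\omega t+o(t)$, and $\|\mathrm E\rho(v)\|\le o(1)\,n^{-1}\sum_{i<j}\|z_{ij}\|^2\|v\|\to0$.

For the variance, $F$ is uniformly continuous, so all the conditional means in (3.3) are bounded in absolute value by a common $\eta_n\to0$. Each $h_{ij}$ has variance at most 9, and terms with disjoint index pairs are independent. Two terms sharing exactly one index are independent given the shared error. Their covariance is therefore that of their conditional means, and is at most $\eta_n^2$ in absolute value. Each pair shares an index with fewer than $2n$ others. Using $2|z_{ij}^Tz_{kl}|\le\|z_{ij}\|^2+\|z_{kl}\|^2$, we get

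$$4\omega^2\,\mathrm E\|\rho(v)-\mathrm E\rho(v)\|^2\le\frac1{n^2}\sum_{i<j}\|z_{ij}\|^2(9+2n\eta_n^2)=p\Big(\frac9n+2\eta_n^2\Big)\to0.\qquad\square$$

### 3.2. The rank estimator

**Lemma 2.** $\tilde v-W\to_p0$.

**Proof.** Fix $\delta>0$ and $K\ge0$. Take a finite nonrandom set $G$ that comes within $\delta$ of every point of norm at most $K+4\delta$. Suppose that $\|W\|\le K$, that $\|\rho(v)\|\le\delta$ for all $v\in G$, and that $\tilde v=W+de$ with $\|e\|=1$ and $d>7\delta$.

Choose $v\in G$ of the form $v=W+4\delta e+\gamma$ with $\|\gamma\|\le\delta$. Then

$$\begin{aligned}\frac{S(v)^T(\tilde v-v)}{2\omega}&=\{4\delta e+\gamma+\rho(v)\}^T\{(d-4\delta)e-\gamma\}\\&\ge(4\delta-2\delta)(d-4\delta)-(4\delta+2\delta)\delta=2\delta(d-7\delta).\end{aligned} \tag{3.4}$$

This is positive, contradicting (3.2). Hence

$$P(\|\tilde v-W\|>7\delta)\le P(\|W\|>K)+\sum_{v\in G}P(\|\rho(v)\|>\delta).$$

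The finite sum tends to zero by Lemma 1. Since $\mathrm E\|W\|^2=p/(12\omega^2)$, the first term is small for large $K$, uniformly in $n$. $\square$

**Proof of Theorem 1.** The characteristic function of $\sum_jz_jU_j$ at $u$ is

$$\prod_j\frac{\sin(u^Tz_j)}{u^Tz_j}\to e^{-\|u\|^2/6},$$

because $\log(\sin s/s)=-s^2/6+O(s^4)$, $\sum_j(u^Tz_j)^2=\|u\|^2$ and $\max_j|u^Tz_j|\to0$. Thus $W\to_dN(\mathbf 0,I/(12\omega^2))$. The result follows from Lemma 2, as $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta^0)=\Gamma_n^{-1/2}\tilde v$ and $\Gamma_n\to\Gamma$. $\square$

### 3.3. The penalized estimator

**Proof of Theorem 2.** The design may now be random again. With probability tending to one, $C_n$ is positive definite and $a_n<\infty$, and we work on that event. Put $g(\boldsymbol\beta)=2\sqrt nC_n(\tilde{\boldsymbol\beta}-\boldsymbol\beta)$. The strictly convex function $Q$ has a unique minimizer, characterized by the following conditions for $k=1,\ldots,p$:

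$$|g_k(\boldsymbol\beta)|\le\sqrt n\lambda\lambda_k,\qquad g_k(\boldsymbol\beta)=\sqrt n\lambda\lambda_k\operatorname{sgn}\beta_k\ \text{ if }\beta_k\ne0. \tag{3.5}$$

Let $\boldsymbol\beta^*$ minimize $Q$ among vectors that vanish off $\mathcal A$. It satisfies (3.5) for $k\in\mathcal A$, so $g_{\mathcal A}(\boldsymbol\beta^*)=o_p(1)$. As $\boldsymbol\beta^0$ also vanishes off $\mathcal A$, this says that

$$(C_n)_{\mathcal{AA}}\sqrt n(\boldsymbol\beta^*_{\mathcal A}-\boldsymbol\beta^0_{\mathcal A})=\{C_n\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta^0)\}_{\mathcal A}+o_p(1).$$

By Theorem 1 and Slutsky's theorem, $\sqrt n(\boldsymbol\beta^*_{\mathcal A}-\boldsymbol\beta^0_{\mathcal A})\to_dN(\mathbf 0,V/(12\omega^2))$. In particular $\boldsymbol\beta^*_{\mathcal A}\to_p\boldsymbol\beta^0_{\mathcal A}$, so both assertions hold for $\boldsymbol\beta^*$.

Both $\boldsymbol\beta^*$ and $\tilde{\boldsymbol\beta}$ are within $O_p(n^{-1/2})$ of $\boldsymbol\beta^0$, so $g(\boldsymbol\beta^*)=O_p(1)$. But $\sqrt n\lambda b_n\to_p\infty$. With probability tending to one, therefore, $\boldsymbol\beta^*$ satisfies (3.5) for $k\notin\mathcal A$ as well, and then $\hat{\boldsymbol\beta}_\lambda=\boldsymbol\beta^*$. $\square$

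## 4. Conclusion

Under B1–B3 and the two rate conditions, the oracle property of R³ follows from the identities (3.3), the inequality (3.4) and the optimality conditions (3.5). No smoothness of $f$ and no moments of the errors are used. Lemma 2 depends on the criterion only through (3.2) and pointwise linearity of a subgradient, so it can serve for other convex criteria as well. We have not treated the score information criterion that Leng (2010) uses to choose $\lambda$. Growing dimension would also need a further idea, since the grid $G$ grows exponentially with $p$.

## Appendix. The Case $\omega=\infty$

This case is not needed for Theorems 1 and 2 as stated. We show that B1, B2 and $\omega=\infty$ give $\tilde v\to_p0$, again for a fixed design. Section 3.3 then applies unchanged.

Since $F'=f$ almost everywhere, Fatou's lemma gives $\psi(t)/t\to\infty$ as $t\to0$. Fix $L>0$ and $v$. Put $\theta_{ij}=Lt_{ij}/\psi(t_{ij})$, or $0$ if $t_{ij}=0$, so that all $\theta_{ij}$ lie in $[0,1]$ for large $n$. Let

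$$\Delta_{ij}=\operatorname{sgn}(t_{ij}-\varepsilon_{ij})-\operatorname{sgn}(-\varepsilon_{ij}),\qquad Y(v)=\frac1{Ln}\sum_{i<j}\theta_{ij}\Delta_{ij}z_{ij}.$$

We have $\mathrm E\Delta_{ij}=\psi(t_{ij})$, so $\mathrm EY(v)=v$. Also $\mathrm E\Delta_{ij}^2\le2|\psi(t_{ij})|$, because $\Delta_{ij}$ has constant sign and $|\Delta_{ij}|\le2$. Counting overlapping pairs as in Lemma 1 gives

$$\mathrm E\|Y(v)-v\|^2\le4pL^{-2}\max|\psi(t_{ij})|\to0,\qquad \mathrm E\|S(0)\|^2\le2p.$$

The function $m_{ij}(u)=|z_{ij}^Tu-\varepsilon_{ij}|-|\varepsilon_{ij}|-\operatorname{sgn}(-\varepsilon_{ij})z_{ij}^Tu$ is convex and nonnegative, with subgradient $\Delta_{ij}z_{ij}$ at $v$. Hence $m_{ij}(\tilde v)\ge\theta_{ij}m_{ij}(\tilde v)\ge\theta_{ij}\Delta_{ij}z_{ij}^T(\tilde v-v)$. Summing and using $M(\tilde v)\le M(0)$, we obtain

$$L\,Y(v)^T(\tilde v-v)\le\|S(0)\|\,\|\tilde v\|.$$

Take $G$ as in Lemma 2 with $K=0$. Suppose that $\|Y(v)-v\|\le\delta$ on $G$ and that $d=\|\tilde v\|\ge8\delta$. The calculation (3.4), with $W=0$ and $Y$ in place of $S/(2\omega)$, gives $\|S(0)\|d\ge2L\delta(d-7\delta)\ge L\delta d/4$. By Chebyshev's inequality, $\limsup_nP(\|\tilde v\|\ge8\delta)\le32p/(L\delta)^2$. Now let $L\to\infty$. $\square$
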